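# Slow tracking makes the stochastic nested primal-dual method global for quadratic composition optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Stochastic methods for composition optimization estimate the inner function by a moving average. Their analyses require this average to react at least as fast as the primal variable moves. We ask what the stochastic nested primal-dual (STEP) method of Jin and Wang computes when the average is slow. For a convex outer function, with nonconvex quadratic inner and constraint functions on a ball, we show that it becomes a global method. With unit batches, a small Gaussian perturbation and any initial point, the empirical distribution of its iterates solves the randomized version of the problem, which is a semidefinite relaxation. The sample complexity is $\tilde{\mathcal O}(\epsilon^{-3})$ without functional constraints and $\tilde{\mathcal O}(\epsilon^{-4})$ with them, and the dimension enters only through logarithms. We prove matching lower bounds. When the relaxation is exact and strictly complementary, the iterates approach the global minimizers of the nonconvex problem itself. If in addition there are no functional constraints, the last iterate reaches squared distance $\epsilon$ from them with $\tilde{\mathcal O}(\epsilon^{-1})$ samples, whatever spurious local minimizers are present.

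**Keywords:** Composition, nonconvex constraints, time scales, global optimality, semidefinite relaxation, sample complexity, lower bound

**Mathematics Subject Classification 2020:** 90C15, 90C22, 90C26, 90C60

## 1 Introduction

The subject of this paper is the problem

$$\min_{x\in X}\ \{\Gamma(x)\equiv f(h(x))\}\quad\text{s.t.}\quad g_j(x)\le0,\quad j=1,\dots,m,\tag{1.1}$$

where $X$ is the unit ball of $\mathbb R^n$, $f=\mathbb E_\xi[F(\cdot;\xi)]:\mathbb R^{\bar n}\to\mathbb R$ is convex and smooth, $h=\mathbb E_\phi[H(\cdot;\phi)]$, and

$$H_i(x;\phi)=\tfrac12x^TA_i(\phi)x+a_i(\phi),\qquad g_j(x)=\tfrac12x^TB_jx+b_j.\tag{1.2}$$

The matrices are symmetric and may be indefinite. We assume that (1.1) is feasible. The class contains the low-rank estimation model $f(\mathbb E[Y]-UV^T)$ of [10, 14] on a ball, quadratic sensing, principal component analysis with several criteria, and Max-Cut. In particular, it is NP-hard.

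The standard methods for nested objectives move $x$ with a step size $\alpha$ and track $h(x)$ by a moving average $y$ with weight $\eta$. SCGD [18] lets $\alpha/\eta$ tend to zero, while NASA [10] and SCSC [6] keep the two proportional. Jin and Wang [14] combine the tracker with a linearized augmented Lagrangian step to handle nonconvex constraints. Under a nonsingularity condition, their STEP method finds an $\epsilon$-stationary point with $\mathcal O(\epsilon^{-6})$ samples, or $\mathcal O(\epsilon^{-5})$ from a feasible start. That analysis also needs $\eta$ to be a sufficiently large multiple of $\alpha$. Yet the matrix experiments in [14, Section 5.2] keep $\alpha$ constant and let $\eta_k\to0$, a schedule that eventually leaves this regime. This raises a question: *what does STEP compute when the tracker is too slow to track?*

A slow tracker estimates the mean of $h$ over many past iterates. For a probability distribution $\mu$ on $X$, write $h(\mu)=\int h\,d\mu$ and $g(\mu)=\int g\,d\mu$. Our answer is that STEP solves the randomized problem

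$$f^*:=\min_\mu\ f(h(\mu))\quad\text{s.t.}\quad g(\mu)\le\mathbf 0.\tag{1.3}$$

The value $f^*$ is at most the global minimum of (1.1). Since (1.3) depends on $\mu$ only through $M(\mu)=\int xx^Td\mu$, it is the semidefinite relaxation of (1.1) over $\{M\succeq0,\ \operatorname{tr}M\le1\}$.

Two families of methods solve such relaxations with little memory. The first replaces $x$ by a matrix. For generic smooth semidefinite programs with $m$ constraints, about $\sqrt{2m}$ columns remove all spurious second-order points [4], and this order is needed even when the solution has rank one [17]. The second applies conditional gradient steps and calls an eigensolver in each of them [12, 19]. It converges linearly near a strictly complementary rank-one solution [9]. Its stochastic and compositional versions [5, 15] assume a minimization oracle for the sampled model, as do the Lagrangian games of [7] that produce globally optimal randomized solutions. When only noisy matrix-vector products are available, Oja's method solves the case of linear $f$ and $m=0$ with $\tilde{\mathcal O}(\epsilon^{-2})$ samples [1].

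Several ideas below have precedents. Zhang and Lan [20] interpret the tracker as a dual step. A single particle that interacts with its own past can solve a mean-field problem; this is the theme of self-interacting diffusions [3, 8]. We couple two perturbed runs as in the saddle point analysis of [13]. Our lower bounds combine the rarely informative oracle of [2] with rotation invariance, as is usual for matrix-vector queries [16].

### 1.1 Contributions

We keep the single-loop updates of STEP, add a small perturbation and change the parameters. The method needs no eigensolver, restart or extra column.

- It solves (1.3) with $\tilde{\mathcal O}(\epsilon^{-3})$ samples when $m=0$ (Theorem 3.1), and with $\tilde{\mathcal O}(\epsilon^{-4})$ samples in general (Theorem 3.2). A Lagrange multiplier for (1.3) takes the place of the nonsingularity condition.
- Under the usual certificate of exactness, it finds the global minimizers of (1.1) (Corollary 4.1). For $m=0$, a polylogarithmic ratio $\alpha/\eta$ suffices and the rate is $\tilde{\mathcal O}(\epsilon^{-1})$ (Theorem 4.2). This rate is optimal already for principal component analysis [1].
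- No algorithm with the same oracle improves the exponents 3 and 4 (Theorem 5.1).

The main difficulty is feedback. The primal update is a noisy power iteration whose matrix depends on its own iterates. Analyses of Oja's method use independent matrices, and the general bound of [11] requires errors of order $n^{-1/2}$ in the leading direction. Lemma 3.2 controls the feedback at a cost logarithmic in $n$. One could instead remove the feedback by a double loop that restarts Oja's method, but by Theorem 5.1 this cannot give better exponents.

| Algorithm | Problem class | Guarantee | Samples |
|---|---|---|---|
| NASA [10] | smooth, $m=0$ | stationarity | $\mathcal O(\epsilon^{-4})$ |
| STEP+ [14] | smooth, nonsingular constraints | stationarity | $\mathcal O(\epsilon^{-5})$ |
| Oja [1] | quadratic, $f$ linear, $m=0$ | global value | $\tilde{\mathcal O}(\epsilon^{-2})$ |
| Theorems 3.1, 5.1 | (1.2), $m=0$ | global for (1.3) | $\tilde\Theta(\epsilon^{-3})$ |
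| Theorems 3.2, 5.1 | (1.2) | global for (1.3) | $\tilde\Theta(\epsilon^{-4})$ |
| Theorem 4.2 | (1.2), $m=0$, exact relaxation | global for (1.1) | $\tilde{\mathcal O}(\epsilon^{-1})$ |

Table 1: Methods that use sampled first-order information. The accuracy measure differs between rows, and the first two rows cover more general functions.

### 1.2 Notations and organization

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\Pi_X$ for the projection onto $X$. Maxima of vectors and the positive part $[\cdot]_+$ are componentwise. Let

$$\mathcal A_\phi(\pi)=\sum_i\pi_iA_i(\phi),\qquad\mathcal A=\mathbb E[\mathcal A_\phi],\qquad\mathcal B(z)=\sum_jz_jB_j,$$

so that $\nabla H(x;\phi)^T\pi=\mathcal A_\phi(\pi)x$ and $\nabla g(x)^Tz=\mathcal B(z)x$. For symmetric $S$, put $\lambda(S)=\max\{0,-\lambda_{\min}(S)\}$. The letter $C$ denotes constants that depend only on the bound $L$ of Section 3.1. The notation $\tilde{\mathcal O}$ hides powers of $\log(n/(\epsilon\omega))$, where $\omega$ is the size of the perturbation.

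Section 2 describes the algorithm and Section 3 analyzes it. Section 4 treats exact relaxations, Section 5 proves the lower bounds, and Section 6 concludes.

## 2 Algorithm description

With unit batches, the updates of [14] become

$$y^{k+1}=(1-\eta)y^k+\eta H(x^k;\phi_k),\tag{2.1}$$

$$G^k=\nabla H(x^k;\tilde\phi_k)^T\nabla F(y^{k+1};\xi_k)+\nabla g(x^k)^T[\beta g(x^k)+z^k]_++\omega\zeta_k,\tag{2.2}$$

$$x^{k+1}=\Pi_X(x^k-\alpha G^k),\tag{2.3}$$

$$z^{k+1}=z^k+\rho\max\{-z^k/\beta,\ g(x^{k+1})\}.\tag{2.4}$$

Our one addition is the term $\omega\zeta_k$, where $\zeta_k\sim N(\mathbf 0,I/n)$. Without it, a run started at $x^0=\mathbf 0$ would never move. The size $\omega$ enters our bounds only through its logarithm.

A continuous-time example shows the effect of the ratio $\eta/\alpha$. Take $m=0$, $h(x)=(2x_1x_2,\,-x_1^2-3x_2^2)$, and $f(y)=y_1^2+y_2$ for $|y_1|\le1$. On the circle $x=(\cos\theta,\sin\theta)$ we have $\Gamma=\sin^22\theta+\cos2\theta-2$. There is a global minimizer at $\theta=\pi/2$ and a spurious strict local minimizer at $\theta=0$. The flow corresponding to (2.1)–(2.3) is

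$$\dot\theta=-\alpha(4y_1\cos2\theta-2\sin2\theta),\qquad\dot y_1=\eta(\sin2\theta-y_1).$$

At the spurious point, the linearization has determinant $4\alpha\eta$ and trace $4\alpha-\eta$. That point therefore attracts when $\eta>4\alpha$ and repels when $\eta<4\alpha$. The global minimizer attracts for every ratio.

---

**Algorithm 2.1** STEP with slow tracking

**Input:** $x^0\in X$, $y^0$, $z^0=\mathbf 0$, parameters $\alpha,\eta,\beta,\rho,\omega$, and a positive integer $K$.

1. For $k=0,\dots,K$, draw $\phi_k,\tilde\phi_k,\xi_k,\zeta_k$ independently and apply (2.1)–(2.4).
2. If $m=0$, let $\mu$ give each $x^k$, $0\le k\le K$, a weight proportional to $(1-\eta)^{K-k}$. Otherwise let $\mu$ be uniform on $x^1,\dots,x^K$.

**Output:** $\mu$.

---

To draw a decision from $\mu$, one can choose its index in advance and store only that iterate.

**DEFINITION 2.1.** *A random distribution $\mu$ on $X$ is $\epsilon$-optimal if*

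$$\mathbb E[f(h(\mu))]\le f^*+\epsilon,\qquad\mathbb E\big[\|[g(\mu)]_+\|^2\big]\le\epsilon^2.$$

## 3 Theoretical analysis

We first show that $x^k$ nearly minimizes a linearized Lagrangian globally. The updates of $y$ and $z$ then act as conditional gradient and dual ascent steps for (1.3).

### 3.1 Preliminaries

Fix $L\ge1$ and $\sigma\in(0,1]$.

**Assumption 3.1.** *The function $f$ is convex and $\|\nabla f\|\le L$. For all $\pi,z$ and $x\in X$,*

$$\|\mathcal A(\pi)\|\le L\|\pi\|,\quad\|\mathcal B(z)\|\le L\|z\|,\quad\|h(x)\|\le L,\quad\|g(x)\|\le L,\quad\|y^0\|\le L.$$

**Assumption 3.2.** *The samples $H,\nabla H,\nabla F$ are unbiased. For all $x\in X$ and $y,y'$,*

$$\mathbb E\|H(x;\phi)-h(x)\|^2\le L^2,\qquad\mathbb E\|\nabla H(x;\phi)-\nabla h(x)\|^2\le\sigma^2,$$

$$\mathbb E\|\nabla F(y;\xi)-\nabla f(y)\|^2\le\sigma^2,\qquad\mathbb E\|\nabla F(y;\xi)-\nabla F(y';\xi)\|^2\le L^2\|y-y'\|^2.$$

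The last inequality implies that $f$ is $L$-smooth. It is stronger than the smoothness assumed in [14], but the two agree when $f$ is deterministic. Throughout Sections 3 and 4 we impose both assumptions, together with

$$0<\eta\le\alpha,\qquad0<\rho\le\beta\le1,\qquad0<\omega\le\sigma,\qquad\alpha L^2(2+\rho K)\le\tfrac14.\tag{3.1}$$

When $m=0$, we omit (2.4) and set $\rho=\beta=0$ in all bounds.

Let $\mathcal H_k$ be the history before iteration $k$, and let $\overline{\mathcal H}_k$ also contain $\phi_k$. Define

$$S_k=\mathcal A(\nabla f(y^k))+\mathcal B(z^k),\qquad\psi_k=\tfrac12(x^k)^TS_kx^k+\tfrac12\lambda(S_k).$$

Then $\psi_k\ge0$ is the global optimality gap of $x^k$, over $X$, for the function

$$\mathcal L_k(x)=\langle\nabla f(y^k),h(x)\rangle+\langle z^k,g(x)\rangle.$$

We also write $G^k=\hat S_kx^k+\omega\zeta_k$, where

$$\hat S_k=\mathcal A_{\tilde\phi_k}(\nabla F(y^{k+1};\xi_k))+\mathcal B([\beta g(x^k)+z^k]_+),\qquad\bar S_k=\mathbb E[\hat S_k\mid\overline{\mathcal H}_k].$$

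Since $\nabla H$ is linear in $x$ and $\tilde\phi_k,\xi_k$ are independent, every $\overline{\mathcal H}_k$-measurable vector $d$ satisfies

$$\mathbb E\big[\|(\hat S_k-\bar S_k)d\|^2\mid\overline{\mathcal H}_k\big]\le C\sigma^2\|d\|^2.\tag{3.2}$$

**LEMMA 3.1.** *The following hold along the run.*

*(a) $z^k\ge\mathbf 0$ and $\|z^{k+1}-z^k\|\le\rho L$. For $k\le K$, each of $\alpha\|S_k\|$, $\alpha\|\bar S_k\|$ and $\alpha\psi_k$ is at most $1/4$.*

*(b) $y^k=(1-\eta)^ky^0+\sum_{j<k}\eta(1-\eta)^{k-1-j}h(x^j)+e^k$, where $\mathbb Ee^k=\mathbf 0$ and $\mathbb E\|e^k\|^2\le\eta L^2$. Hence $\mathbb E\|y^k\|^2\le C$ and $\mathbb P(\|y^k\|>2L)\le\eta$.*

*(c) The numbers $\Delta_k=\mathbb Ef(y^k)-f^*$ satisfy $|\Delta_k|\le C$ and*

$$\Delta_{k+1}\le(1-\eta)\Delta_k+\eta\,\mathbb E[\psi_k-\langle z^k,g(x^k)\rangle]+C\eta^2.\tag{3.3}$$

*Proof.* By induction, $z^{k+1}\ge(1-\rho/\beta)z^k\ge\mathbf 0$. The maximum in (2.4) therefore lies between $g(x^{k+1})$ and $[g(x^{k+1})]_+$, so its norm is at most $L$. Now (3.1) gives (a). Part (b) follows by unrolling (2.1), because the errors $H(x^j;\phi_j)-h(x^j)$ are martingale differences.

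The bound on $|\Delta_k|$ follows from (b). Smoothness gives

$$\mathbb Ef(y^{k+1})\le\mathbb Ef(y^k)+\eta\,\mathbb E\langle\nabla f(y^k),h(x^k)-y^k\rangle+C\eta^2.$$

Let $\mu^*$ solve (1.3). Then $\mathcal L_k(x^k)-\psi_k\le\int\mathcal L_k\,d\mu^*\le\langle\nabla f(y^k),h(\mu^*)\rangle$. By convexity, $\langle\nabla f(y^k),h(\mu^*)-y^k\rangle\le f^*-f(y^k)$. These three inequalities yield (3.3). □

### 3.2 Iteration and sample complexities

Put

$$\ell=3\log\frac{10n}{\alpha\omega},\qquad\kappa(\tau)=\alpha^2\sigma^2\tau+\alpha\beta\tau+\alpha(\eta+\rho)\tau^2.$$

**LEMMA 3.2.** *There is $\kappa_0\in(0,1)$, depending only on $L$, with the following property. If $\tau\ge1$, $t+\tau\le K+1$ and $\kappa(\tau)\le\kappa_0$, then on the event $\|y^t\|\le2L$,*

$$\mathbb P\Big(\alpha\sum_{k=t}^{t+\tau-1}\psi_k\le\ell\ \Big|\ \mathcal H_t\Big)\ge\frac14.$$

*Proof.* Condition on $\mathcal H_t$ and relabel $t$ as $0$. Write

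$$\kappa=\kappa(\tau),\quad S=S_0,\quad\lambda=\lambda(S),\quad q=1+\alpha\lambda\le\tfrac54,\quad T=(I-\alpha S)/q.$$

Then $0\preceq T\preceq I$. We undo the projections by defining

$$u_0=1,\qquad u_{k+1}=\frac{u_k}{q}\max\{1,\|x^k-\alpha G^k\|\},\qquad w_k=u_kx^k.$$

This gives

$$w_{k+1}=q^{-1}\big(w_k-\alpha\hat S_kw_k-\alpha\omega u_k\zeta_k\big),\qquad u_{k+1}=\max\{u_k/q,\|w_{k+1}\|\}.\tag{3.4}$$

*Step 1: a large cumulative gap forces $u_\tau$ to be small.* Let $r_k=\|\bar S_k-S\|+\|S_k-S\|$, so that $\alpha r_k\le1$. For $k\le\tau$ we have $\mathbb E\|y^k-y^0\|\le C\eta\tau$ and $\|z^k-z^0\|\le\rho L\tau$. Hence $\mathbb E[\alpha\sum_{k<\tau}r_k]\le C\kappa$.

Set

$$N_k=G^k-\bar S_kx^k,\qquad R_k=\|x^k-\alpha G^k\|^2-\|(I-\alpha S)x^k\|^2.$$

The quantity $R_k$ is the sum of the martingale difference $-2\alpha\langle(I-\alpha S)x^k,N_k\rangle$ and a term of absolute value at most $C(\alpha r_k+\alpha^2\|N_k\|^2)$. By (3.2), $\mathbb E\|N_k\|^2\le C\sigma^2$. The inequalities of Doob and Markov show that the event

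$$\mathcal E=\Big\{\alpha\sum_{k<\tau}r_k\le\tfrac18,\quad\max_{k\le\tau}\Big|\sum_{j<k}R_j\Big|\le1\Big\}$$

has probability at least $1-C\sqrt\kappa$.

Let $\hat\psi_k=\frac12(x^k)^TSx^k+\frac12\lambda\ge0$. Then $|\psi_k-\hat\psi_k|\le r_k$. Since $0\preceq\alpha(S+\lambda I)\preceq I/2$,

$$\|(I-\alpha S)x\|^2\le q^2\|x\|^2-\alpha x^T(S+\lambda I)x.$$

Moreover,

$$q^2(u_{k+1}/u_k)^2=1+\|x^k-\alpha G^k\|^2-\|x^{k+1}\|^2,$$

whether or not the projection is active. Using $q^2-1\ge\alpha\lambda$ and $\log s\le s-1$, we obtain

$$2q^2\log\frac{u_{k+1}}{u_k}\le\|x^k\|^2-\|x^{k+1}\|^2-2\alpha\hat\psi_k+R_k.$$

Summation shows that on $\mathcal E$,

$$u_k\le5u_j\quad(j\le k\le\tau),\qquad\alpha\sum_{k<\tau}\psi_k\le\frac98+q^2\log\frac1{u_\tau}.\tag{3.5}$$

If $\lambda=0$, then $u_\tau\ge1$ and the lemma follows. Assume from now on that $Sv=-\lambda v$ for a unit vector $v$, so that $Tv=v$.

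*Step 2: two coupled runs stay apart.* Form a second run, marked by primes, by replacing $\zeta_0$ with $\zeta_0-2\langle v,\zeta_0\rangle v$ and keeping every other sample. The two runs have the same law. Let $D_k=w_k-w_k'$. Then $D_0=\mathbf 0$, and $D_1$ is a multiple of $v$ with norm

$$\delta=2\alpha\omega|\langle v,\zeta_0\rangle|/q.$$

Condition on $\zeta_0$. By (3.4), for $k\ge1$,

$$D_k-D_1=-\frac\alpha q\sum_{j=1}^{k-1}T^{k-1-j}\big[(\bar S_j-S)D_j+U_j+Q_j\big],\tag{3.6}$$

where

$$U_j=(\hat S_j-\bar S_j)D_j+\omega(u_j-u_j')\zeta_j,\qquad Q_j=(\hat S_j-\hat S_j')w_j'.$$

Here $U_j$ is noise and $Q_j$ is feedback. Let $\chi_k$ be the indicator of the $\mathcal H_k$-measurable event

$$\|D_j\|\le2\delta\quad\text{and}\quad u_k'\le5u_j'\qquad\text{for all }j\le k.$$

By (3.4), $|u_j-u_j'|\le\max_{i\le j}\|D_i\|$. Also $u_j'(x^j-x'^j)=D_j+(u_j'-u_j)x^j$. Therefore

$$\chi_k\,u_k'\|x^j-x'^j\|\le20\delta\qquad(j\le k).\tag{3.7}$$

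We first bound the noise. The vectors $\chi_jU_j$ are martingale differences with second moments at most $C\sigma^2\delta^2$. Work in an eigenbasis of $T$. By summation by parts, each coordinate of $\sum_{j=1}^{k-1}T^{k-1-j}\chi_jU_j$ is at most twice, in absolute value, the largest absolute partial sum of that coordinate of $\chi_jU_j$. Doob's inequality, applied coordinatewise, gives

$$\mathbb E[\Sigma_1^2]\le C\kappa\delta^2,\qquad\Sigma_1:=\alpha\max_{k\le\tau}\Big\|\sum_{j=1}^{k-1}T^{k-1-j}\chi_jU_j\Big\|.$$

We next bound the feedback. The assumptions and $\|w_k'\|\le u_k'$ give

$$\mathbb E[\|Q_k\|\mid\overline{\mathcal H}_k]\le Cu_k'\big(\|y^{k+1}-y'^{k+1}\|+\|z^k-z'^k\|+\beta\|x^k-x'^k\|\big).$$

As $H$ is quadratic, $H(x;\phi)-H(x';\phi)=\nabla H(\frac{x+x'}2;\phi)(x-x')$. The update (2.4) equals $\max\{(1-\rho/\beta)z^k,\ z^k+\rho g(x^{k+1})\}$, which is nonexpansive in $z^k$. Consequently

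$$\|y^{k+1}-y'^{k+1}\|+\|z^k-z'^k\|\le\sum_{j\le k}\Big(\eta\big\|\nabla H\big(\tfrac{x^j+x'^j}2;\phi_j\big)\big\|+\rho L\Big)\|x^j-x'^j\|.$$

Each sampled Jacobian here has expected norm at most $L+\sigma$. With (3.7) we conclude that

$$\mathbb E[\Sigma_2]\le C\kappa\delta,\qquad\Sigma_2:=\alpha\sum_{k=1}^{\tau-1}\chi_k\|Q_k\|.$$

Thus $\Sigma_1,\Sigma_2\le\delta/8$ with probability at least $1-C\kappa$.

*Step 3: conclusion.* Remove the conditioning on $\zeta_0$. We have $|\langle v,\zeta_0\rangle|\ge1/(4\sqrt n)$ with probability at least $4/5$. If $\kappa_0$ is small, then with probability at least $1/2$ this event occurs together with $\mathcal E$, $\mathcal E'$ and $\Sigma_1,\Sigma_2\le\delta/8$.

On this intersection, (3.5), (3.6) and induction on $k$ show that $\chi_k=1$ and

$$\|D_k-D_1\|\le\frac\delta4+\frac\delta8+\frac\delta8=\frac\delta2\qquad(1\le k\le\tau).$$

Hence $\max\{u_\tau,u_\tau'\}\ge\delta/4\ge\alpha\omega/(10\sqrt n)$. By (3.5), at least one run has $\alpha\sum_{k<\tau}\psi_k\le\ell$. The runs have the same law, so each has this property with probability at least $1/4$. □

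A constant success probability is enough, because a failed attempt can be stopped as soon as its cost exceeds $\ell$.

**LEMMA 3.3.** *For every interval of integers $\mathcal I\subseteq\{0,\dots,K\}$,*

$$\sum_{k\in\mathcal I}\mathbb E\psi_k\le C\ell\left[|\mathcal I|\left(\alpha\sigma^2+\beta+\sqrt{\frac{\eta+\rho}\alpha}\right)+\frac1\alpha\right].$$

*Proof.* Let $\tau$ be the largest positive integer with $\kappa(\tau)\le\kappa_0$, or $\tau=1$ if there is none. Then

$$1/\tau\le C\big(\alpha^2\sigma^2+\alpha\beta+\sqrt{\alpha(\eta+\rho)}\big).$$

Scan $\mathcal I$ from the left, and start an epoch at the next unused index with $\|y^k\|\le2L$. End the epoch when its sum of $\alpha\psi_k$ exceeds $\ell$, when it has $\tau$ indices, or when $\mathcal I$ ends. Call it successful if its sum is at most $\ell$.

Given the past, each epoch succeeds with probability at least $1/4$. This follows from Lemma 3.2, or from Lemma 3.1(a) when $\tau=1$. There are at most $|\mathcal I|/\tau+1$ successful epochs, so the expected number of epochs is at most $4(|\mathcal I|/\tau+1)$. Each contributes at most $(\ell+1)/\alpha$ to $\sum\psi_k$.

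Every index outside the epochs has $\|y^k\|>2L$. By Lemma 3.1, these indices contribute at most $|\mathcal I|\eta/\alpha\le|\mathcal I|\sqrt{\eta/\alpha}$ in expectation. □

**THEOREM 3.1. (No functional constraints)** *If $m=0$, then for every $x^0\in X$,*

$$\mathbb Ef(h(\mu))-f^*\le Ce^{-\eta K}+C\ell\big(\alpha\sigma^2+\sqrt{\eta/\alpha}\big).$$

*In particular, Algorithm 2.1 finds an $\epsilon$-optimal distribution with $\tilde{\mathcal O}(\epsilon^{-2}+\sigma^2\epsilon^{-3})$ iterations and samples.*

*Proof.* Unroll (3.3) and split the indices, counted backwards, into blocks of length $\lceil1/\eta\rceil$. The weights in block $j\ge0$ are at most $\eta e^{-j}$. Lemma 3.3, applied to each block, gives

$$\Delta_k\le Ce^{-\eta k}+C\ell\big(\alpha\sigma^2+\sqrt{\eta/\alpha}\big),\qquad k\le K+1.\tag{3.8}$$

By Lemma 3.1(b), $\mathbb E\|y^{K+1}-h(\mu)\|\le C(e^{-\eta K}+\sqrt\eta)$. This proves the bound.

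For $\epsilon'\in(0,1)$, the choice

$$\alpha=\min\Big\{\frac1{8L^2},\frac{\epsilon'}{\sigma^2}\Big\},\qquad\eta=\alpha\epsilon'^2,\qquad K=\Big\lceil\frac1\eta\log\frac1{\epsilon'}\Big\rceil$$

gives error at most $C\ell\epsilon'$. Take $\epsilon'$ smaller than $\epsilon$ by a logarithmic factor. □

For the constrained case we need a multiplier. One exists, for example, if $g(x)<\mathbf 0$ at some $x\in X$, and $L$ can then be enlarged to bound it.

**Assumption 3.3.** *There is $z^*\ge\mathbf 0$ with $\|z^*\|\le L$ such that $f(h(\mu))+\langle z^*,g(\mu)\rangle\ge f^*$ for every distribution $\mu$ on $X$.*

**THEOREM 3.2. (Nonconvex constraints)** *Let $m\ge1$, let Assumption 3.3 hold, and for $K\ge144L^4$ set*

$$\alpha=\frac{K^{-1/4}}{12L^2},\qquad\beta=K^{-1/4},\qquad\eta=\rho=K^{-3/4}.$$

*Then for every $x^0\in X$, feasible or not,*

$$\mathbb Ef(h(\mu))-f^*\le C\ell K^{-1/4},\qquad\mathbb E\|[g(\mu)]_+\|^2\le C\ell K^{-1/2}.$$

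*The iteration and sample complexities are therefore $\tilde{\mathcal O}(\epsilon^{-4})$.*

*Proof.* These parameters satisfy (3.1). Summing (3.3) and using Lemma 3.3 gives

$$\frac1K\sum_{k=1}^K\big(\Delta_k+\mathbb E\langle z^k,g(x^k)\rangle\big)\le C\ell K^{-1/4}.\tag{3.9}$$

By (2.1),

$$\frac1K\sum_{k=1}^KH(x^k;\phi_k)=\frac1K\sum_{k=1}^Ky^k+\frac{y^{K+1}-y^1}{\eta K}.$$

The left side is within $L/\sqrt K$ of $h(\mu)$ in expectation. Convexity and Lipschitz continuity of $f$ yield

$$\mathbb Ef(h(\mu))-f^*\le\frac1K\sum_{k=1}^K\Delta_k+CK^{-1/4}.\tag{3.10}$$

Write $z^k=z^{k-1}+\rho d^k$. In each coordinate, either $d_j^k=g_j(x^k)$, or $d_j^k=-z_j^{k-1}/\beta$ and

$$z_j^{k-1}\big(d_j^k-g_j(x^k)\big)\le\beta g_j(x^k)^2/4.$$

Since $\|d^k\|\le L$ and $\rho\le\beta$, it follows that

$$\|z^k\|^2-\|z^{k-1}\|^2\le2\rho\langle z^k,g(x^k)\rangle+C\rho\beta.$$

Also $d^k\ge g(x^k)$, so $z^K\ge\rho K[g(\mu)]_+$. Put $\mathcal V=\|[g(\mu)]_+\|$. Summing the last display and combining it with (3.9) and (3.10), we get

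$$\mathbb Ef(h(\mu))-f^*+\tfrac12K^{1/4}\,\mathbb E\mathcal V^2\le C\ell K^{-1/4}.$$

This proves the first claim. The second follows because Assumption 3.3 gives

$$f(h(\mu))-f^*\ge-L\mathcal V\ge-\tfrac14K^{1/4}\mathcal V^2-L^2K^{-1/4}.\qquad\square$$

**Remark 3.1.** The penalty $\beta=K^{-1/4}$ is the reciprocal of the one in [14, Theorem 3.1]. A large penalty pushes each iterate toward feasibility. A small one keeps the primal step close to a power iteration, and the dual variable then enforces feasibility on average.

## 4 Exact relaxations

We now return to (1.1). The next assumption is the standard certificate that the relaxation has a strictly complementary rank-one solution on the boundary of $X$.

**Assumption 4.1.** *There are a feasible unit vector $x^*$, a vector $z^*\ge\mathbf 0$ with $\|z^*\|\le L$ and $\langle z^*,g(x^*)\rangle=0$, and numbers $\nu\ge\gamma>0$ with the following property. For $y^*=h(x^*)$, $\pi^*=\nabla f(y^*)$ and $S^*=\mathcal A(\pi^*)+\mathcal B(z^*)$,*

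$$S^*x^*=-\nu x^*,\qquad S^*+\nu I\succeq\gamma(I-x^*x^{*T}).$$

This does not exclude spurious local minimizers: the example of Section 2 satisfies it with $\nu=6$ and $\gamma=4$. In this section, constants may also depend on $\gamma$.

Let $\mathbf d(x)=\min\{\|x-x^*\|,\|x+x^*\|\}$. For $x\in X$,

$$\psi^*(x):=\tfrac12x^TS^*x+\tfrac\nu2\ge\tfrac\gamma2\big(1-\langle x,x^*\rangle^2\big)\ge\tfrac\gamma4\mathbf d^2(x).\tag{4.1}$$

**Corollary 4.1.** *Under Assumption 4.1, the global minimizers of (1.1) are $\pm x^*$, Assumption 3.3 holds, and every $\epsilon$-optimal $\mu$ satisfies*

$$\mathbb E\int\mathbf d^2\,d\mu\le4(1+L)\epsilon/\gamma.$$

*Proof.* Convexity gives $f(h(\mu))+\langle z^*,g(\mu)\rangle-\Gamma(x^*)\ge\int\psi^*d\mu$ for every $\mu$. Hence $f^*=\Gamma(x^*)$, and all three claims follow from (4.1). □

When $m=0$, a much milder separation of time scales suffices.

**THEOREM 4.2. (Last iterate)** *Let $m=0$, let Assumption 4.1 hold, and fix $p\in(0,1)$. There is $c>0$, depending only on $L,\gamma,p$, with the following property. For $\epsilon\in(0,1)$, set*

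$$\vartheta=\frac c{\log^2(10n/(\epsilon\omega))},\qquad\alpha=c\vartheta^2\epsilon,\qquad\eta=\vartheta\alpha,\qquad K=\Big\lceil\frac1{c\eta}\log\frac1{\vartheta\epsilon}\Big\rceil=\tilde{\mathcal O}(\epsilon^{-1}).$$

*Then $\mathbb P(\mathbf d^2(x^K)\le\epsilon)\ge1-p$ for every $x^0\in X$.*

*Proof.* We construct a local Lyapunov function, and then use Section 3 to reach the region where it decreases. Define

$$\mathcal D(y)=f(y)-f(y^*)-\langle\pi^*,y-y^*\rangle,\qquad E=\mathcal A(\nabla f(y)-\pi^*).$$

Convexity and smoothness give $\|E\|^2\le C\mathcal D(y)$. Choose a smooth function $\varsigma$ with values in $[0,1]$, equal to $0$ on $[0,1/4]$ and to $1$ on $[1/2,\infty)$. Set

$$\Phi(x)=\frac{\varsigma(\|x\|)}2\Big(1-\frac{\langle x,x^*\rangle^2}{\|x\|^2}\Big)+[1-\|x\|^2]_+^2.$$

This function is bounded and has a bounded Lipschitz gradient. It satisfies $\Phi\circ\Pi_X=\Phi$, and on $X$ it lies between two positive multiples of $\mathbf d^2$. All these constants are absolute.

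*Step 1: local decrease.* Let $x\in X$ satisfy $\Phi(x)\le v$, where $v>0$ is a small constant. By symmetry we may suppose that $x$ is near $x^*$. Put

$$\hat x=x/\|x\|,\qquad d=\hat x-x^*,\qquad s=\langle\hat x,x^*\rangle=1-\tfrac12\|d\|^2,\qquad\varrho=1-\|x\|^2.$$

For any symmetric $S$,

$$\langle\nabla\Phi(x),Sx\rangle=s(s\hat x-x^*)^TS\hat x-4\varrho\,x^TSx.$$

For $S=S^*$, this is at least $\gamma s^2(1-s^2)+2\gamma\varrho$. For $S=E$, it equals $d^TEx^*+\mathcal O(\|E\|(\|d\|^2+\varrho))$. The same expansion holds for

$$J:=\langle\nabla f(y)-\pi^*,h(x)-y^*\rangle=\tfrac12\big(x^TEx-x^{*T}Ex^*\big).$$

Hence there is $c_1\in(0,1]$ such that, when $\mathcal D(y)$ is also below a small constant,

$$\langle\nabla\Phi(x),(S^*+E)x\rangle\ge c_1\Phi(x)+J,\qquad|J|\le C\sqrt{\mathcal D(y)\Phi(x)}.\tag{4.2}$$

Define

$$V_k=\mathcal D(y^k)+\vartheta\Phi(x^k)+[\Phi(x^k)-v/2]_+^2.$$

Choose a constant $v'\le v^2/4$ so small that $V_k\le v'$ implies (4.2) at $(x^k,y^k)$, and also implies $|J|\le c_1\Phi/2$ whenever $\Phi\ge v/2$.

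Smoothness and the inequality $\langle\nabla f(y)-\pi^*,y-y^*\rangle\ge\mathcal D(y)$ give

$$\mathbb E[\mathcal D(y^{k+1})\mid\mathcal H_k]\le(1-\eta)\mathcal D(y^k)+\eta J+C\eta^2(1+\|y^k\|^2).$$

The other two terms of $V_k$ are unaffected by the projection and have Lipschitz gradients. Moreover,

$$\mathbb E[G^k\mid\mathcal H_k]=(S^*+E)x^k+\mathcal O\big(\eta(1+\|y^k\|)\big),\qquad\mathbb E[\|G^k\|^2\mid\mathcal H_k]\le C.$$

When $V_k\le v'$, the expected change of those two terms is therefore at most

$$-\big(\eta+2\alpha[\Phi-v/2]_+\big)(c_1\Phi+J)+C\alpha^2(1+\|y^k\|^2).$$

The terms $\pm\eta J$ cancel, and we obtain

$$\mathbb E[V_{k+1}\mid\mathcal H_k]\le(1-c_1\eta)V_k+C\alpha^2(1+\|y^k\|^2)\qquad\text{on }\{V_k\le v'\}.\tag{4.3}$$

*Step 2: entry.* Let $\epsilon_1=e^{-\eta K/4}+\ell(\alpha+\sqrt\vartheta)$. This quantity tends to zero as $c\to0$, uniformly in $n,\epsilon,\omega$. By Lemma 3.3 and $\eta K\ge1$, some deterministic $k_0\in[K/4,K/2]$ has $\mathbb E\psi_{k_0}\le C\epsilon_1$.

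Since $\langle\pi^*,h(x)-y^*\rangle=\psi^*(x)\ge0$ on $X$, Lemma 3.1(b) gives $\langle\pi^*,\mathbb Ey^{k_0}-y^*\rangle\ge-Ce^{-\eta k_0}$. With (3.8), this shows that $\mathbb E\mathcal D(y^{k_0})\le C\epsilon_1$. By (4.1),

$$\Phi(x^k)\le C\psi^*(x^k)\le C\big(\psi_k+\sqrt{\mathcal D(y^k)}\big).$$

Thus $\mathbb EV_{k_0}\le C\sqrt{\epsilon_1}$.

*Step 3: conclusion.* Let $k_1$ be the first $k\ge k_0$ with $V_k>v'$. Applying (4.3) up to this stopping time gives

$$v'\,\mathbb P(k_1\le K)\le\mathbb EV_{k_0}+C\alpha^2K,\qquad\mathbb E[V_K\mathbf 1_{\{k_1>K\}}]\le v'e^{-c_1\eta K/2}+C\alpha^2/\eta.$$

As $\vartheta\mathbf d^2(x^K)\le CV_K$, Markov's inequality yields

$$\mathbb P(\mathbf d^2(x^K)>\epsilon)\le C\Big(\sqrt{\epsilon_1}+\alpha^2K+\frac{e^{-c_1\eta K/2}}{\vartheta\epsilon}+\frac\alpha{\vartheta^2\epsilon}\Big).$$

Each term tends to zero uniformly as $c\to0$. □

## 5 Lower bounds

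In this section an algorithm may be adaptive and randomized, and it knows $f$ and $g$. One oracle call at a point $x\in\mathbb R^n$ returns both $H(x;\phi)$ and $\nabla H(x;\phi)$ for a fresh sample $\phi$. The output is a distribution $\mu$ on $X$. Algorithm 2.1 makes $2(K+1)$ such calls.

Let $P$ be the orthogonal projector onto a uniformly random subspace of dimension $r=n/8$. In both instances below, the only component of $H$ that depends on $P$ is

$$H_1(x;\phi)=-\frac{\phi}{p}\,\delta\,x^TPx,\qquad\phi\sim\operatorname{Bernoulli}(p),\qquad\delta=4\epsilon,\quad p=\frac{4\delta^2}{\sigma^2}.\tag{5.1}$$

Its gradient has variance at most $4\delta^2/p=\sigma^2$ on $X$.

**LEMMA 5.1.** *Suppose that an algorithm makes $N<n/2$ calls, of which $N_1$ have $\phi=1$. Then $M=M(\mu)$ satisfies*

$$\mathbb E\langle P,M\rangle\le\mathbb E\big[\sqrt{N_1}\,\|M\|_F\big]+\frac r{n-2N}.$$

*Proof.* Condition on the samples and on the algorithm's own randomness. A call with $\phi=0$ reveals nothing about $P$. The answer to a call with $\phi=1$ is determined by $x$ and $Px$.

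Let $W_1$ and $W_0$ be the spans of the revealed vectors $Px$ and $x-Px$, respectively. Then $P=P_1+P'$, where $P_1$ projects onto $W_1$ and $P'$ projects onto a subspace of $(W_0+W_1)^\perp$. Given the answers, the law of $P'$ is invariant under orthogonal maps of this complement. Indeed, this holds initially, each query is determined by the earlier answers, and conditioning on its answer preserves invariance under the maps that fix the newly revealed vectors.

The conditional mean of $P'$ is therefore at most $\frac r{n-2N}I$. Finally, $\operatorname{tr}M\le1$ and $\langle P_1,M\rangle\le\sqrt{N_1}\|M\|_F$. □

**THEOREM 5.1. (Optimality of the exponents)** *There is an absolute constant $C_0$ such that the following holds for $L=3$, $0<\epsilon\le\sigma/8$, and every $n\ge C_0\epsilon^{-4}$ divisible by $8$. Suppose that an algorithm uses $N$ calls and returns an $\epsilon$-optimal distribution on every instance of dimension $n$ in one of the following classes.*

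*(a) For Assumptions 3.1–3.2 with $m=0$, necessarily $N\ge\sigma^2/(256\epsilon^3)$.*

*(b) For Assumptions 3.1–3.3, necessarily $N\ge\sigma^2/(256\epsilon^4)$.*

*Proof.* We may assume that $N\le\epsilon^{-4}$. For large $C_0$ we then have $r/(n-2N)\le1/7$. Note that $\mathbb EN_1=pN$.

(a) Take $H=(H_1,xx^T)$. Let $f(t,Y)=t+\frac12\|Y\|_F^2$ for $\|Y\|_F\le1$, and $f(t,Y)=t+\|Y\|_F-\frac12$ otherwise. The assumptions hold with $L=3$, and

$$f(h(\mu))=-\delta\langle P,M\rangle+\tfrac12\|M\|_F^2.$$

The choice $M=P/r$ shows that $f^*\le-\delta+1/(2r)\le-0.99\delta$. By Lemma 5.1 and completion of the square,

$$\mathbb Ef(h(\mu))\ge-\tfrac12\delta^2pN-\tfrac17\delta.$$

An error of at most $\epsilon=\delta/4$ thus forces $\delta pN\ge1$, which is the claim.

(b) Take $H=H_1$ and $f(t)=t$, and impose the constraints

$$\pm x_ix_j\le t_{ij},\qquad t_{ii}=8/n,\qquad t_{ij}=8n^{-5/4}\quad(i\ne j).$$

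Assumptions 3.1–3.2 hold with $L=3$. The vector of off-diagonal entries in any column of $P$ has norm at most $1$ and a rotation-invariant law. Concentration on the sphere gives

$$\mathbb P\Big(\max_{i\ne j}|P_{ij}|>n^{-1/4}\Big)\le2n^2e^{-(n-1)/(2\sqrt n)}.$$

For large $C_0$, this is at most $10^{-4}\epsilon^2$. Outside this event, $P/r$ is feasible and attains the unconstrained minimum $-\delta$. Assumption 3.3 then holds with $z^*=\mathbf 0$, so the algorithm's guarantee applies.

For every $\mu$, we have $\|M\|_F\le1$ and $\|M\|_F\le\|[g(\mu)]_+\|+16n^{-1/4}$. For large $C_0$, the guarantee therefore implies

$$\mathbb E\langle P,M\rangle\ge0.74,\qquad\big(\mathbb E\|M\|_F^2\big)^{1/2}\le1.1\epsilon.$$

Lemma 5.1 and the Cauchy–Schwarz inequality give $0.74\le1.1\epsilon\sqrt{pN}+1/7$. Hence $pN\ge1/(4\epsilon^2)$, which is the claim. □

The hard instances have dimension polynomial in $1/\epsilon$. For fixed $\sigma$, Theorems 3.1 and 3.2 are therefore optimal up to powers of $\log(1/\epsilon)$.

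## 6 Conclusion

For the quadratic class (1.2), the speed of the tracker changes which problem STEP solves. The known analysis of a fast tracker guarantees stationarity for (1.1). A slow tracker, with a small penalty, solves the randomized problem (1.3) globally at the optimal sample complexity. Under a certificate of exactness, it also finds the global minimizers of (1.1).

The proofs use the ball, the form (1.2) and the mean-square smoothness of $F$. They do not cover the nonnegativity constraints in the experiments of [14], and the lower bounds do not cover unlimited reuse of a sample. We leave open whether the rate of Theorem 4.2 persists under functional constraints.

## References

[1] Z. Allen-Zhu and Y. Li. First efficient convergence for streaming k-PCA: a global, gap-free, and near-optimal rate. In *FOCS*, 2017.

[2] Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, and B. Woodworth. Lower bounds for non-convex stochastic optimization. *Math. Program.*, 199:165–214, 2023.

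[3] M. Benaïm, M. Ledoux, and O. Raimond. Self-interacting diffusions. *Probab. Theory Related Fields*, 122:1–41, 2002.

[4] N. Boumal, V. Voroninski, and A. S. Bandeira. Deterministic guarantees for Burer–Monteiro factorizations of smooth semidefinite programs. *Comm. Pure Appl. Math.*, 73:581–608, 2020.

[5] E. M. Chayti and M. Fakhouri. Stochastic compositional optimization via hybrid momentum Frank–Wolfe. *arXiv:2605.15350*, 2026.

[6] T. Chen, Y. Sun, and W. Yin. Solving stochastic compositional optimization is nearly as easy as solving stochastic optimization. *IEEE Trans. Signal Process.*, 69:4937–4948, 2021.

[7] A. Cotter, H. Jiang, and K. Sridharan. Two-player games for efficient non-convex constrained optimization. In *ALT*, 2019.

[8] K. Du, Z. Ren, F. Suciu, and S. Wang. Self-interacting approximation to McKean–Vlasov long-time limit: a Markov chain Monte Carlo method. *arXiv:2311.11428*, 2023.

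[9] D. Garber. Linear convergence of Frank–Wolfe for rank-one matrix recovery without strong convexity. *Math. Program.*, 199:87–121, 2023.

[10] S. Ghadimi, A. Ruszczyński, and M. Wang. A single timescale stochastic approximation method for nested stochastic optimization. *SIAM J. Optim.*, 30:960–979, 2020.

[11] M. Hardt and E. Price. The noisy power method: a meta algorithm with applications. In *NIPS*, 2014.

[12] E. Hazan. Sparse approximate solutions to semidefinite programs. In *LATIN*, 2008.

[13] C. Jin, R. Ge, P. Netrapalli, S. M. Kakade, and M. I. Jordan. How to escape saddle points efficiently. In *ICML*, 2017.

[14] L. Jin and X. Wang. Stochastic nested primal-dual method for nonconvex constrained composition optimization. *Math. Comp.*, 94, 2025.

[15] F. Locatello, A. Yurtsever, O. Fercoq, and V. Cevher. Stochastic Frank–Wolfe for composite convex minimization. In *NeurIPS*, 2019.

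[16] M. Simchowitz, A. El Alaoui, and B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. In *STOC*, 2018.

[17] I. Waldspurger and A. Waters. Rank optimality for the Burer–Monteiro factorization. *SIAM J. Optim.*, 30:2577–2602, 2020.

[18] M. Wang, E. X. Fang, and H. Liu. Stochastic compositional gradient descent: algorithms for minimizing compositions of expected-value functions. *Math. Program.*, 161:419–449, 2017.

[19] A. Yurtsever, J. A. Tropp, O. Fercoq, M. Udell, and V. Cevher. Scalable semidefinite programming. *SIAM J. Math. Data Sci.*, 3:171–200, 2021.

[20] Z. Zhang and G. Lan. Optimal algorithms for convex nested stochastic composite optimization. *arXiv:2011.10076*, 2020.
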